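# Competitive bidding strategies for price makers with inventory management constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online bidding with storage when the bidder's own quantity moves the clearing price. In each slot a buyer must cover a demand, or a seller must sell or store a supply, of at most $D$ units. It bids in a uniform-price auction against an unseen, arbitrary monotone residual curve with prices in $[1,\theta]$. The benchmark is an offline trader that knows every curve. The storage is lossless, has capacity $B\ge D$, can handle one slot's load in full, and recovers at rate $\rho\le B$. Let $\kappa=1+D/\rho$.

We show that no deterministic strategy beats the trivial competitive ratio $\theta$, however many bids it submits. With randomization, the buyer's optimal ratio is $\Theta(\min\{\theta,\sqrt{\kappa\theta}+\theta D/B\})$. The seller's is $\Theta(\kappa(1+\ln\theta))$ when $\kappa\le2\theta^{1/3}$, which includes storage without rate limits. Two bids per slot suffice. The buyer's guarantee holds against markets that adapt to past bids, and so does the seller's if $B\ge2D\ln(9\kappa\theta)$. Against non-adaptive markets, as $D/\rho\to0$, both ratios converge to the optimal ratios of a price taker who knows the current price.

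**Keywords:** Online bidding; Inventory management; Market power; Randomized algorithms; Energy storage

## 1. Introduction

We consider the two bidding problems of Lee, Zhou, Yang, Hajiesmaili and Sitaraman [1]. In CostMin, a buyer covers an online demand from a market and from storage. In ProfitMax, a seller divides an online supply between the market and storage. Bids are due before the price is known. When the current price is known, the optimal competitive ratios are of order $\sqrt\theta$ and $\log\theta$, where $\theta$ is the ratio of the largest to the smallest price [2–6]. The strategies DEMBID and SUPBID of [1] approach the known-price guarantees as the number of bids grows.

These results assume that the price does not depend on the bids. Yet the intended users are large, such as data centers and renewable plants, and in a uniform-price auction the last unit sets the price of all units. Suppose a buyer needs 100 units and the market has 99 cheap ones. One stored unit then lowers the bill for the whole slot by a factor of about $\theta$. A stored unit can thus be worth far more than the highest market price, which no reservation price can express.

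We ask what a storage owner can guarantee when it moves the price in a way it cannot predict. Earlier work treats parts of this question. Online trading with price elasticity [7,8] has a fixed initial stock and concave revenue functions that are revealed before each decision. Supply function equilibria [9] assume a known model of the uncertainty. Price-making storage has been studied through robust optimization [10,11] and through its effect on welfare [12]. Learning in uniform-price auctions [13] competes with a fixed bid and has no storage. To our knowledge, no competitive ratio was known for storage facing unknown price impact.

### 1.1. Our contributions

We allow arbitrary monotone residual curves, and the offline benchmark uses its market power optimally. Table 1 summarizes the results.

**Table 1.** Optimal competitive ratios in the model of Section 2, against oblivious adversaries. The constants $\alpha$ and $\beta$ are defined in (3).

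| Setting | CostMin | ProfitMax |
|---|---|---|
| Price taker, current price known (cf. [2,4,5]) | $\alpha\sim\sqrt{\theta/2}$ | $\beta\sim\ln\theta$ |
| Price maker, deterministic | $\theta$ | $\theta$ |
| Price maker, randomized | $\Theta(\min\{\theta,\sqrt{\kappa\theta}+\theta D/B\})$ | $\Theta(\kappa(1+\ln\theta))$ if $\kappa\le2\theta^{1/3}$ |
| The same, without rate limits | $\Theta(\sqrt\theta+\theta D/B)$ | between $\beta$ and $3\beta$ |
| The same, as $D/\rho\to0$ | $\to\alpha$ | $\to\beta$ |

**Algorithm design.** A price-making buyer must sometimes charge its storage at the highest possible price, and by an unpredictable amount. Our strategy FLOORBID defends a random storage level with an exponential distribution. For the seller we give MIXBID and, for adaptive markets, LEVELBID.

We borrow the random reservation price from one-way trading [4] and robust pricing [14], and the exponential shadow price from the primal–dual method [15]. Our use of memorylessness resembles that in follow-the-perturbed-leader [16]. The main new tools are the random floor and its analysis in Lemma 2.

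**Competitive analysis.** Theorems 1 and 2 give the upper bounds. With Theorem 4 they also fix the buyer's leading constant: if $\kappa$ is fixed, $\theta\to\infty$ and $B/(D\sqrt\theta)\to\infty$, the optimal ratio is $(1+o(1))\sqrt{\kappa\theta/2}$.

**Lower bounds.** Theorems 3–5 use curves with a single step. They show that the size of the storage matters, whereas the price taker's ratio $\alpha$ depends on neither capacity nor rates [2]. A price-making buyer keeps the order $\sqrt\theta$ exactly when $\rho=\Omega(D)$ and its storage holds $\Omega(\sqrt\theta)$ slots of peak demand. Against oblivious markets, a seller with $\rho=\Omega(D)$ keeps the order $\log\theta$ with a single slot of storage.

## 2. Problem formulation

### 2.1. System model

There are $T$ slots. Prices are normalized to $[1,\theta]$ with $\theta>1$. The storage level after slot $t$ is $b(t)\in[0,B]$. The *load* of slot $t$ is a demand $d(t)$ for the buyer and a supply $u(t)$ for the seller. It lies in $[0,D]$ and is announced before bidding, as in [1]. The total load is denoted by $U$.

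We assume throughout that the storage can handle one slot's load. That is, $D\le B$, and the buyer's discharge limit, or the seller's charge limit, is at least $D$. The opposite limit is the *recovery rate* $\rho\in(0,B]$. The case without rate limits, on which [1] concentrates, is $\rho=B$. We write $\kappa=1+D/\rho$. The parameters $\theta,B,D,\rho$ are known.

### 2.2. Cost minimization problem

The rest of the market is described by a *residual supply curve* $S_t:[1,\theta]\to[0,\infty]$. It is nondecreasing and right-continuous, with $S_t(\theta)=\infty$. Buying $x$ units requires a price of at least $P_t(x)=\min\{p:S_t(p)\ge x\}$. Starting from $b(0)=0$, the offline problem is

$$
\begin{aligned}
\text{CostMin:}\quad\min\ &\sum_t x(t)P_t(x(t))\\
\text{s.t. }\ &b(t)=b(t-1)+x(t)-d(t)\in[0,B],\\
&0\le x(t)\le d(t)+\rho .
\end{aligned}
$$

A market is *flat* if $P_t(x)$ is constant for $x>0$. This is the model of [1]. A *step of depth $A$* offers $A$ units at price 1 and all further units at price $\theta$.

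### 2.3. Profit maximization problem

The seller faces a nonincreasing, left-continuous residual demand curve $S_t$ with $S_t(1)=\infty$. We put $P_t(y)=\max\{p:S_t(p)\ge y\}$. As in [1], supply cannot be discarded. Starting from $b(0)=B$, the offline problem is

$$
\begin{aligned}
\text{ProfitMax:}\quad\max\ &\sum_t y(t)P_t(y(t))\\
\text{s.t. }\ &b(t)=b(t-1)+u(t)-y(t)\in[0,B],\\
&0\le y(t)\le u(t)+\rho .
\end{aligned}
$$

The *mirror map* $p\mapsto\theta+1-p$, $b\mapsto B-b$ turns a seller into a buyer with the same loads and traded quantities. It gives

$$\text{profit}=(\theta+1)\sum_t y(t)-\text{mirrored cost}.\tag{1}$$

It does not preserve competitive ratios. In both problems the total traded quantity lies in $[U,U+B]$.

### 2.4. Tackling online problems

**Bids and clearing.** The buyer submits finitely many bids $\langle\text{price},\text{quantity}\rangle$ without seeing $S_t$. The clearing price $p(t)$ is the least $p$ at which $S_t(p)$ covers all bids priced strictly above $p$. These bids are filled, and bids at $p(t)$ are filled as far as $S_t(p(t))$ allows. Every unit costs $p(t)$, which is at least $P_t(x(t))$. The seller's rule is the mirror image. Bids must give a feasible outcome for every curve.

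For two bids $\langle\theta,q\rangle$ and $\langle z,\bar q-q\rangle$ with $z<\theta$, the rule gives

$$x(t)=\max\{q,\min\{S_t(z),\bar q\}\},\qquad p(t)>z\iff S_t(z)<q.\tag{2}$$

Our strategies observe only the clearing price and their own traded quantity.

**Competitive ratio.** An *oblivious* adversary fixes the input in advance. An *adaptive* adversary chooses the load and curve of slot $t$ knowing the whole past, but not the random choices of slot $t$. OPT is the offline optimum for the realized input.

A buyer is $c$-competitive if $\mathbb E[\text{cost}]\le c\,\mathbb E[\mathrm{OPT}]+\mathrm{cons}$. A seller is $c$-competitive if $\mathbb E[\mathrm{OPT}]\le c\,\mathbb E[\text{profit}]+\mathrm{cons}$. As in [1], cons denotes a quantity independent of $T$ and of the input. Every feasible strategy is $\theta$-competitive. Let $c_{\rm dem}$ and $c_{\rm sup}$ be the infima of the ratios of randomized strategies against oblivious adversaries.

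**Price-taking constants.** Define $\alpha,\beta\in(1,\theta)$ by

$$(1-1/\alpha)e^{1/\alpha}=1-1/\theta,\qquad(\beta-1)e^{\beta}=\theta-1.\tag{3}$$

The first is the Lambert-$W$ ratio of [1,2]. The second is the one-way trading ratio of [4]. It replaces the value $1+\ln\theta$ quoted in [1] because the additive constant absorbs unsold stock. We use the elementary bounds

$$\alpha\ge\sqrt{\theta/2},\qquad\tfrac12(1+\ln\theta)\le\beta\le1+\ln\theta .$$

They follow from $1/\theta=\int_0^{1/\alpha}se^s\,ds$ and $e^{\beta-1}\le1+(\beta-1)e^\beta\le e^{2\beta-1}$.

## 3. Online bidding strategy design

Consider an input in which every slot has demand $D$ and a step of depth $D-\varepsilon$. A buyer that bids only its unavoidable deficit at price $\theta$ stays empty and pays $\theta D$ in every slot. The offline buyer charges $\rho$ units at price $\theta$ and then pays price 1 for $\lfloor\rho/\varepsilon\rfloor$ slots. The ratio tends to $\theta$ as $\varepsilon\to0$, even if the buyer's reservation prices are random.

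A good strategy must therefore charge at the highest price. If it charges a predictable amount, the step can be placed just below that amount (Theorem 3). We choose the amount so that a buyer who crosses a step typically crosses it by a wide margin.

### 3.1. Bidding strategy design for the buyer

FLOORBID has four parameters: a reservation price $z\in[1,\theta)$, a rate $0<r\le\min\{\rho,B/2\}$, a scale $\sigma>0$ and an integer $n\ge1$. A slot is a *hit* if $p(t)>z$.

**Algorithm 1 (FLOORBID).** Time is divided into phases. Each phase begins with empty storage, in the *armed* state. In slot $t$, with $b=b(t-1)$:

1. If armed, draw a fresh exponential variable $F$ of mean $\sigma$ and set the floor $f=\min\{F,b+r\}$. Otherwise set $f=0$.
2. Set $q=[d(t)+f-b]^+$ and $\bar q=d(t)+\min\{\rho,B-b\}$.
3. Submit $\langle\theta,q\rangle$ and $\langle z,\bar q-q\rangle$.
4. If the slot was an unarmed hit, end the phase.
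5. Otherwise, if the phase has had $n$ hits or $b(t)>B-r$, be unarmed for the rest of the phase.

An armed slot has $b\le B-r$. Hence $q\le\bar q$, and the bids are feasible. Put

$$a(t)=\min\{S_t(z)-d(t),\rho\},\qquad w=b+a(t).$$

By (2),

$$b(t)=\max\{f,\min\{w,B\}\},\qquad\text{slot $t$ is a hit}\iff w<f.\tag{4}$$

In particular, an unarmed hit leaves the storage empty, as the next phase requires.

### 3.2. Competitive analysis of FLOORBID

**Theorem 1.** *With suitable parameters, FLOORBID has the following guarantees.*

*(a) Against adaptive adversaries, its ratio is at most $7\sqrt{\kappa\theta}+120\,\theta D/B$.*

*(b) Against oblivious adversaries, with $z$ drawn once at random, its ratio is at most $\alpha+o(1)$ as $D/\rho\to0$ with $\theta$ fixed.*

*(c) Against oblivious adversaries, with $z$ drawn once at random, its ratio is at most $(1+o(1))\sqrt{\kappa\theta/2}$ if $\kappa$ is fixed, $\theta\to\infty$ and $B/(D\sqrt\theta)\to\infty$.*

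The limit in (b) places no restriction on price impact. The bidder's last unit may still move the price from 1 to $\theta$ in every slot.

**Preliminary notation.** The *exposure* $X(z)$ of a schedule is the total quantity bought in slots whose price exceeds $z$. We compare it with the *shortfall* $s(z)$ of a fictitious storage that receives all supply priced at most $z$:

$$g(0)=0,\qquad g(t)=\min\{B,[g(t-1)+a(t)]^+\},$$

$$s_t=[-g(t-1)-a(t)]^+,\qquad s(z)=\sum_t s_t .$$

Since $s_t\le d(t)$, we have $0\le s(z)\le U$.

**Lemma 1.** *Every feasible schedule has $X(z)\ge s(z)$. Consequently $\mathrm{OPT}\ge z\,s(z)$ for each $z$, and $\mathrm{OPT}\ge U+\int_1^\theta s(z)\,dz$.*

**Proof.** Let $e_t=[x(t)-S_t(z)]^+$. Then $\sum_te_t\le X(z)$ and $b(t)\le b(t-1)+a(t)+e_t$. We claim that

$$[b(t)-g(t)]^++s_t\le[b(t-1)-g(t-1)]^++e_t .$$

If $s_t>0$, then $g(t)=0$ and the left side equals $b(t)-g(t-1)-a(t)$. If $s_t=0$, then either $g(t)=B\ge b(t)$ or $g(t)=g(t-1)+a(t)$. The claim holds in each case, and summing it gives $s(z)\le X(z)$. Finally, the cost of a schedule is at least $zX(z)$, and it equals $\sum_tx(t)+\int_1^\theta X(z)\,dz$. □

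In a flat market, a plain reservation price gives $X(z)=s(z)$. With price impact, an arbitrarily small shortfall can expose a whole slot's purchase. The next lemma shows that the random floor restores proportionality, up to a term that vanishes for large storage.

**Lemma 2.** *Let $\mu=\sigma(1-e^{-r/\sigma})$, suppose $\mu>5\sigma/(4n)$, and set*

$$\hat\kappa=\frac{(1+1/n)(D+r)}{\mu-5\sigma/(4n)}.$$

*Against every adaptive adversary, FLOORBID satisfies*

$$\mathbb E X(z)\le\hat\kappa\Big(\mathbb E s(z)+2(n+1)\sigma\big(1+2\,\mathbb EU/B\big)\Big).$$

**Proof.** Call a phase *ordinary* if it is completed and its level never exceeds $B-r$. Call it *exceptional* otherwise. Let $K$ count all phases, $K'$ the exceptional phases, and $N$ the armed hits. An ordinary phase has exactly $n$ armed hits. In a completed exceptional phase, the level falls from above $B/2$ to zero. Therefore

$$K\le N/n+K',\qquad K'\le1+2U/B.\tag{5}$$

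Define the *lift* of an armed slot as $\gamma_t=[f-w^+]^+$, where $w^+=\max\{w,0\}$. Let $G_k$ be the total lift in phase $k$. We bound $\sum_kG_k$ from both sides.

*Step 1: hits produce lift.* Condition on the past and on the input of an armed slot. Put

$$H(y)=\sigma e^{-y/\sigma},\qquad\lambda=e^{-r/\sigma},\qquad v=\min\{w^+,b+r\}.$$

By (4), the hit probability is zero if $w\ge b+r$ and is $H(v)/\sigma$ otherwise. Also $b(t)\ge v$, because $b+r\le B$. Thus

$$
\begin{aligned}
\mathbb E\gamma_t=\int_v^{b+r}e^{-y/\sigma}dy
&=(1-\lambda)H(v)+\lambda\big(H(v)-H(b)\big)\\
&\ge\mu\Pr(\text{hit})+\lambda\,\mathbb E\big[H(b(t))-H(b)\big].
\end{aligned}
$$

The armed slots of a phase are consecutive, and $0\le H\le\sigma$. The differences of $H$ therefore sum to at least $-\sigma$ in each phase, so

$$\mathbb E\sum_kG_k\ge\mu\,\mathbb EN-\sigma\,\mathbb EK.\tag{6}$$

*Step 2: lift in ordinary phases is covered by shortfall.* Induction with (4) gives $g(t)\le b(t)$. Hence $g$ and $b$ both vanish at the two ends of a completed phase. In an ordinary phase neither is truncated at $B$. Their increments are then $a(t)+s_t$ and $a(t)+[f-w]^+$, respectively. Over such a phase,

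$$G_k\le\sum_t[f-w]^+=-\sum_ta(t)=\sum_ts_t .$$

So the ordinary phases contribute at most $s(z)$ in total.

*Step 3: lift in exceptional phases is small.* The adversary may decide which phases become exceptional after seeing their lift, so we use a second moment. Put $\xi_t=F-w^+-\sigma$ at armed hits, and $\xi_t=0$ elsewhere. Given the past, the current input and an armed hit, $F-w^+$ is exponential with mean $\sigma$. Hence the $\xi_t$ are martingale differences with conditional variance $\sigma^2\Pr(\text{armed hit})$.

Let $\Xi_k$ be their sum over phase $k$. The phase of a slot is determined by the past, so orthogonality gives $\mathbb E\sum_k\Xi_k^2=\sigma^2\,\mathbb EN$. Lift occurs only at armed hits, where it is at most $F-w^+$. Therefore

$$G_k\le n\sigma+\Xi_k\le2n\sigma+\frac{\Xi_k^2}{4n\sigma}.$$

Using this for the exceptional phases and Step 2 for the others, we get

$$\mathbb E\sum_kG_k\le\mathbb Es(z)+2n\sigma\,\mathbb EK'+\frac{\sigma}{4n}\mathbb EN.\tag{7}$$

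Inequalities (5)–(7) yield

$$\Big(\mu-\frac{5\sigma}{4n}\Big)\mathbb EN\le\mathbb Es(z)+(2n+1)\sigma\,\mathbb EK'.$$

There are at most $N+K\le(1+1/n)N+K'$ hits, and each buys at most $D+r$ units. Since $D+r\le\hat\kappa\sigma$, the lemma follows from the bound on $K'$ in (5). □

**Lemma 3.** *Let $k\ge1$. Suppose that, on fixed inputs, the strategy with reservation price $z$ satisfies $\mathbb EX(z)\le k\,s(z)+\eta U+\mathrm{cons}$, uniformly in $z\in[1,\theta)$. Then a random choice of $z$ gives ratio at most $1+\sqrt{k\theta/2}+\theta\eta$ against oblivious adversaries. If $k=1$, a random choice gives ratio at most $\alpha+\theta\eta$.*

**Proof.** For $c>0$, draw $z$ with density $c/(k(\theta-z))$ on $[1,\theta-(\theta-1)e^{-k/c}]$. The cost is at most $z(U+B)+(\theta-z)X(z)$. Its expectation is therefore at most

$$(\mathbb Ez+\theta\eta)U+c\int_1^\theta s(z)\,dz+\mathrm{cons}.$$

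By Lemma 1, the ratio is at most $\max\{c,\mathbb Ez\}+\theta\eta$. Here

$$\mathbb Ez=\theta-(\theta-1)\frac ck\big(1-e^{-k/c}\big)\le1+\frac{k\theta}{2c}.$$

Take $c=\sqrt{k\theta/2}$ for the first claim. For $k=1$ and $c=\alpha$, equation (3) gives $\mathbb Ez=\alpha$. □

**Proof of Theorem 1.** For (a), take $r=\sigma=\frac12\min\{\rho,D\}$ and $n=4$. Then $\hat\kappa\le4(D+r)/r\le12\kappa$ and $\hat\kappa\sigma\le6D$. The cost is at most $z(U+B)+\theta X(z)$. By Lemmas 1 and 2, the ratio is at most

$$z+12\kappa\theta/z+120\,\theta D/B .$$

Choose $z=\sqrt{12\kappa\theta}$ if this is below $\theta$. Otherwise the trivial ratio $\theta$ already proves (a).

For (b) and (c), take an integer $M>2$ and set $\sigma=Mr$ and $n=M^2$. Since $\mu\ge r(1-1/(2M))$,

$$\hat\kappa\le\Big(1+\frac Dr\Big)\frac{1+M^{-2}}{1-2/M}.\tag{8}$$

For (b), set $r=MD$, which is allowed once $\rho\ge2MD$. Given $\eta>0$, choose $M$ with $\hat\kappa\le1+\eta/2$. Recall that $s(z)\le U$ and $B\ge\rho$. For all sufficiently small $D/\rho$, Lemma 2 then gives, on fixed inputs,

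$$\mathbb EX(z)\le s(z)+\eta U+\mathrm{cons}.\tag{9}$$

Lemma 3 gives the ratio $\alpha+\theta\eta$.

For (c), set $r=\rho$, which is eventually at most $B/2$. For fixed $M$, Lemmas 2 and 3 give the ratio $1+\sqrt{\hat\kappa\theta/2}+O(\theta D/B)$. The last term is $o(\sqrt\theta)$. The right side of (8) tends to $\kappa$ as $M\to\infty$. □

### 3.3. Bidding strategy design for the seller

The mirror image of FLOORBID limits the quantity sold cheaply. This is enough when $D/\rho$ is small. In general, most of the offline profit may come from rare slots in which a small sale fetches a high price. To catch such a slot, the seller needs room to withhold its supply.

**Algorithm 2 (MIXBID).** Let $k=\lceil\kappa\rceil$. Draw $z$ once, with density $1/(\beta(z-1))$ on $[\beta,\theta]$. This integrates to one by (3). Then choose one of two rules for the whole horizon. Write $b=b(t-1)$ and $\bar q=u(t)+\min\{\rho,b\}$.

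1. *Greedy rule*, with probability $1/(k+1)$. Offer the overflow $q=[u(t)+b-B]^+$ at price 1, and $\bar q-q$ at price $z$.
2. *Periodic rule*, with probability $k/(k+1)$. Draw a uniform residue modulo $k$. In slots $t\ge k$ with that residue, offer only $\langle z,u(t)\rangle$. In all other slots offer $\langle1,\bar q\rangle$.

The periodic rule is feasible, since $k-1$ consecutive offers at price 1 leave room for $\min\{B,(k-1)\rho\}\ge D$ units.

An adaptive market could learn the choices of MIXBID. The next strategy randomizes afresh in each slot and remembers only the storage level. Put

$$\ell=\ln(9\kappa\theta),\qquad\Delta=\frac B{2\ell},\qquad r=\min\{\rho,\Delta\},\qquad\varphi(b)=\big[e^{(B/2-b)/\Delta}-1\big]^+ .$$

**Algorithm 3 (LEVELBID, for $B\ge2\ell D$).** In slot $t$, with $b=b(t-1)$:

1. If $\varphi(b)>\theta$, offer nothing and skip the remaining steps.
2. Set $Z=1$. If $b\le B-\Delta$, then with probability $\pi=1/(8\kappa)$ replace $Z$ by a uniform element of $\{1,2,4,\dots,2^{\lfloor\log_2\theta\rfloor}\}$.
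3. Offer $u(t)+r$ units at price $\max\{\varphi(b),Z\}$.

Here $D\le\Delta$ and $e^{\ell-1}\ge3\kappa\theta$. Thus $\varphi(b)\le\theta$ implies $b\ge\Delta\ge r$. The level can rise only when $b\le B-\Delta$, and then by at most $D$. So LEVELBID is feasible, and its level moves by at most $\Delta$ per slot.

### 3.4. Competitive analysis of MIXBID and LEVELBID

**Theorem 2.** *The seller has the following guarantees.*

*(a) MIXBID is $(\lceil\kappa\rceil+1)\beta$-competitive against oblivious adversaries.*

*(b) Mirrored FLOORBID with a random reservation price has ratio at most $\beta+o(1)$ against oblivious adversaries, as $D/\rho\to0$ with $\theta$ fixed.*

*(c) If $B\ge2D\ln(9\kappa\theta)$, LEVELBID is $47\kappa\ln(9\kappa\theta)$-competitive against adaptive adversaries.*

Without rate limits $\kappa\le2$, so the bound in (a) is $3\beta$.

For the seller, let $s(z)$ denote the shortfall of the mirrored input at price $\theta+1-z$. Let $N(z)$ be the quantity sold at prices of at least $z$.

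**Lemma 4.** *Let $C\ge1$. Suppose that, on fixed inputs, the strategy with reservation price $z$ satisfies $\mathbb EN(z)\ge(U-s(z))/C-\eta U-\mathrm{cons}$, uniformly in $z\in[\beta,\theta]$. Drawing $z$ as in MIXBID then gives ratio at most $C\beta(1+\theta\eta)$.*

**Proof.** By Lemma 1, every schedule has $N(z)\le U+B-s(z)$. Its profit is $\sum_ty(t)+\int_1^\theta N(z)\,dz$. Hence

$$\mathrm{OPT}\le\beta U+\int_\beta^\theta(U-s(z))\,dz+\theta B .$$

The online profit is at least $U+(z-1)N(z)$. Averaging over $z$ gives

$$\mathbb E[\text{profit}]\ge U+\frac1{C\beta}\int_\beta^\theta(U-s(z))\,dz-\theta\eta U-\mathrm{cons}.$$

Combine the two inequalities and use $U\le\text{profit}$. □

For LEVELBID, write $\varphi_t=\varphi(b(t-1))$ and let $R_t$ be the revenue in slot $t$. Define

$$Y_t=\sup\{yP_t(y):0<y\le u(t)+\rho,\ P_t(y)\ge\varphi_t\},$$

with $Y_t=0$ if the set is empty. Every feasible schedule $y^*$ satisfies

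$$y^*(t)P_t(y^*(t))\le\varphi_t\,y^*(t)+Y_t .\tag{10}$$

The next two lemmas bound the two terms.

**Lemma 5.** *On every run of LEVELBID, every feasible schedule $y^*$ satisfies $\sum_t\varphi_ty^*(t)\le(9+8\ell)\sum_tR_t$.*

**Proof.** We use $e^x-1\le2x$ and $1-e^{-x}\ge x/2$ on $[0,1]$. Every online sale has price at least $\max\{1,\varphi_t\}\ge(1+\varphi_t)/2$. Therefore

$$[\varphi_{t+1}-\varphi_t]^+\le(1+\varphi_t)\big(e^{[y(t)-u(t)]^+/\Delta}-1\big)\le4R_t/\Delta .$$

Since $\varphi_1=0$, the total decrease of $\varphi$ is also at most $4\sum_tR_t/\Delta$.

If the level rises by $x$, then $\varphi_{t+1}\le\varphi_te^{-x/\Delta}$. This gives $\varphi_tx\le2\Delta(\varphi_t-\varphi_{t+1})$. Consequently

$$\sum_t\varphi_tu(t)\le\sum_t\varphi_ty(t)+\sum_t\varphi_t[u(t)-y(t)]^+\le9\sum_tR_t .$$

Finally, $y^*(t)=u(t)+b^*(t-1)-b^*(t)$. Summation by parts gives

$$\sum_t\varphi_t\big(b^*(t-1)-b^*(t)\big)\le B\sum_t[\varphi_{t+1}-\varphi_t]^+\le8\ell\sum_tR_t .\qquad\square$$

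**Lemma 6.** *Against every adaptive adversary, $\mathbb E\sum_tY_t\le(32\kappa\ell+6)\,\mathbb E\sum_tR_t+\mathrm{cons}$.*

**Proof.** We have $D\le\kappa r$ and $\rho\le2\ell r$, and the price grid has at most $2\ell$ points. Call a slot *crowded* if $b(t-1)>B-\Delta$. Condition on the past and on the current input. Take $y$ as in the definition of $Y_t$, and let $P=P_t(y)$.

- Suppose $y>u(t)+r$. With probability at least $1/2$ we have $Z=1$, and the whole offer sells at a price of at least $P$. Then $R_t\ge yP/(2\ell)$, so $yP\le4\ell\,\mathbb ER_t$.
- Suppose $y\le u(t)+r$ and the slot is not crowded. With probability at least $1/(16\kappa\ell)$, the offer price lies in $(P/2,P]$. Then $R_t\ge yP/2$, so $yP\le32\kappa\ell\,\mathbb ER_t$.
- Suppose $y\le u(t)+r$ and the slot is crowded. Then $yP\le2\kappa\theta r$.

It remains to bound the number $N_c$ of crowded slots. Use the potential $\Gamma(b)=\Delta e^{(b-B/2)/\Delta}$. From a level $b<B/2$, it increases by at most $2u(t)$. From a level $b\ge B/2$, the storage falls by $r$ with probability at least $1-\pi$, and otherwise rises by at most $D$. The expected change is then at most

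$$\frac{\Gamma(b)}\Delta\Big(2\pi D-(1-\pi)(1-e^{-1})r\Big)\le-\frac{\Gamma(b)}\Delta\cdot\frac r4 .$$

In a crowded slot $\Gamma(b)/\Delta\ge3\kappa\theta$. Since $\Gamma\ge0$, summing over the slots gives

$$\tfrac34\kappa\theta r\,\mathbb EN_c\le2\,\mathbb EU+\Gamma(B).$$

The third case thus contributes at most $6\,\mathbb EU+\mathrm{cons}$, and $U\le\sum_tR_t$. □

**Proof of Theorem 2.** For (a), fix $z$ and put $I=\sum_t\min\{u(t),S_t(z)\}$. Under the greedy rule, the free capacity follows the mirrored process $g$. The price is below $z$ only if $s_t>0$. In that case the sale is $S_t(z)+s_t$, and $S_t(z)<u(t)$. So the greedy rule has $N(z)\ge U-s(z)-I$.

The periodic rule has $\mathbb EN(z)\ge(I-kD)/k$. The mixture therefore has $\mathbb EN(z)\ge(U-s(z)-kD)/(k+1)$. Apply Lemma 4 with $C=k+1$ and $\eta=0$.

For (b), the mirror image of (9) gives $\mathbb EN(z)\ge U-s(z)-\eta U-\mathrm{cons}$. Apply Lemma 4 with $C=1$.

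For (c), inequality (10) and Lemmas 5 and 6 give the ratio $32\kappa\ell+8\ell+15$. This is at most $47\kappa\ell$ because $\ell>\ln9$. □

## 4. Lower bounds

### 4.1. Deterministic strategies

**Theorem 3.** *For all $B,D,\rho$ in our model, no deterministic strategy for CostMin or ProfitMax has a ratio below $\theta$. This holds for any number of bids, even if each curve is published after clearing.*

**Proof.** Fix a buyer's strategy, a large integer $N$ and a small $\varepsilon>0$. Every slot has demand $d=\rho/(2N)\le D$. Let $q_t$ be the quantity that the strategy bids at price $\theta$. Present a step of depth $(1-\varepsilon)q_t$. The strategy buys exactly $q_t$ and pays $\theta$ per unit, so its cost is at least $\theta U$.

Divide time into blocks of $N$ slots. In a block the strategy buys at most $B+\rho/2$, so some slot has $q_t\le2B/N$. Mark one such slot per block.

The offline buyer purchases $(1-\varepsilon)q_t$ in every slot. It adds $\varepsilon\rho/2$ in each marked slot, and a further $\varepsilon\rho/2$ in slot 1. Its level exceeds $(1-\varepsilon)b(t)$ by an amount in $[0,\varepsilon\rho]$. Each purchase is at most $(1-\varepsilon)(d+\rho)+\varepsilon\rho\le d+\rho$. The schedule is therefore feasible.

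It pays price 1 outside slot 1 and the marked slots. In those slots it buys at most $(4B/(N\rho)+\varepsilon)U+\mathrm{cons}$ units. Let $T\to\infty$, then $N\to\infty$ and $\varepsilon\to0$. The ratio tends to $\theta$.

In the mirrored construction, the online seller receives 1 per unit. The offline seller receives $\theta$ on all but a vanishing fraction of its sales. □

### 4.2. Randomized strategies for the buyer

We use Yao's principle [17]. It suffices to compare expectations on long random inputs, with the strategy's random choices fixed. Inputs can be padded with idle slots to a common length.

**Theorem 4.** *Even if the buyer sees $S_t$ before bidding in slot $t$,*

$$c_{\rm dem}\ge\alpha\qquad\text{and}\qquad c_{\rm dem}\ge\tfrac1{18}\min\{\theta,\sqrt{\kappa\theta}+\theta D/B\}.$$

*For fixed $\kappa$ and $\theta\to\infty$, also $c_{\rm dem}\ge(1-o(1))\sqrt{\kappa\theta/2}$.*

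The first lemma gives the term that depends on capacity.

**Lemma 7.** $c_{\rm dem}\ge\theta D/(6B)$, *even if the current curve is known.*

**Proof.** Let $N=\lceil2B/D\rceil$ and $0<\varepsilon<D/2$. Repeat the following round independently.

1. Present $\lceil B/\rho\rceil$ slots with no demand and flat price 1.
2. Present one slot with demand $\varepsilon$ and flat price $\theta$.
3. With probability $2\varepsilon/D$, present $N$ slots with demand $D/2+B/N$ and a step of depth $D/2$.

If the online storage is full after part 2, the buyer has paid at least $\theta\varepsilon$. If it is not full and part 3 occurs, the buyer must cross a step and pay at least $\theta D/2$. Either way, its expected cost is at least $\theta\varepsilon$ per round.

The offline buyer refills in part 1. It buys in part 2 only if part 3 follows, and it never crosses a step. Charge each refill to the preceding round. Its expected cost per round is then at most

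$$\varepsilon+\frac{2\varepsilon}D\Big(\theta\varepsilon+\frac{ND}2+B\Big)\le\varepsilon\Big(2+\frac{4B}D+\frac{2\theta\varepsilon}D\Big).$$

Let $\varepsilon\to0$ and use $D\le B$. □

The second lemma extends the classical falling-price construction [4,5] by a period in which shortages are magnified by a step.

**Lemma 8.** *Let $A\ge0$ and $\varepsilon>0$ satisfy $A+\varepsilon\le D$ and $B/\varepsilon\in\mathbb N$. Let $z\in(1,\theta)$, and put*

$$\theta'=\theta\Big(1+\frac A{\rho+\varepsilon}\Big),\qquad\bar z=1+\int_1^z\frac{z-p}{\theta'-p}\,dp=z-(\theta'-z)\ln\frac{\theta'-1}{\theta'-z}.$$

*For all $\nu>0$ and $R\in\mathbb N$, there is a random input with the following properties. Every strategy, even one that knows the current curve, has expected cost at least $zBR$, while*

$$\mathbb E[\mathrm{OPT}]\le\Big(\bar z+\nu+\frac{zA}{\theta'\varepsilon}\Big)BR .$$

*If $A=0$, all markets are flat and $U=BR$.*

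**Proof.** Fix a grid $z=p_0>\dots>p_J=1$ of mesh at most $\nu$. In each of $R$ independent rounds, draw $Z\in[1,z]$ with

$$\Pr(Z\le p)=Q(p):=\frac{\theta'-z}{\theta'-p}.$$

Then $\mathbb EZ=\bar z$ and $\Pr(Z>1)\le z/\theta'$.

For each $p_j\ge Z$ in decreasing order, present $\lceil B/\rho\rceil$ slots with no demand and flat price $p_j$. Finish with $B/\varepsilon$ *draining* slots. If $Z>1$, these have demand $A+\varepsilon$ and a step of depth $A$. If $Z=1$, they have demand $\varepsilon$ and a step of depth 0.

The offline buyer fills its storage at the last grid price shown. While draining, it buys only the cheap units. This gives the bound on OPT.

For the online buyer, condition on earlier rounds. Let $b_0$ and $b_1$ be its levels at the start and end of the round. Let $x_j$ be the amount it buys at $p_j$ if that price is shown. Then $\sum_jx_j\le B-b_0$. While draining, its purchases beyond the step must total at least

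$$\Big(B-b_0-\sum_jx_j\Big)+b_1+\sum_{j:\,p_j<Z}x_j .$$

Each such unit costs at least $\theta\ge z$. The last sum is nonempty only if $Z>1$. In that case, exceeding the step by $e\in(0,\rho+\varepsilon]$ costs $\theta(A+e)\ge\theta'e$. The expected cost of the round is therefore at least

$$\sum_jx_j\big[p_jQ(p_j)+\theta'(1-Q(p_j))\big]+z\Big(B-b_0-\sum_jx_j+\mathbb Eb_1\Big).$$

Each square bracket equals $z$, so this is $z(B-b_0+\mathbb Eb_1)$. Summing over the rounds gives at least $zBR$. □

**Proof of Theorem 4.** Lemma 8 gives

$$c_{\rm dem}\ge\frac z{\bar z+zA/(\theta'\varepsilon)},\qquad\bar z\le1+\min\Big\{\frac{z^2}{\theta'},\frac{z^2}{2(\theta'-z)}\Big\}.\tag{11}$$

For $A=0$ and $z=\theta/\alpha$, equation (3) gives $\bar z=\theta/\alpha^2$. Hence $c_{\rm dem}\ge\alpha$.

Next we show that $c_{\rm dem}\ge\frac1{12}\min\{\theta,\sqrt{\kappa\theta}\}$. If $\kappa\le3$, this follows from $\alpha\ge\sqrt{\theta/2}$. Otherwise choose $\varepsilon\in[\rho/2,\rho]$ with $B/\varepsilon\in\mathbb N$, and put

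$$k=\min\{\theta,D/(2\rho)\},\qquad A=k\varepsilon,\qquad z=\sqrt{k\theta/3}.$$

Then $A+\varepsilon\le D$, $\theta'\ge z^2$, and $\frac13\min\{\theta,\sqrt{\kappa\theta}\}\le z<\theta$. If $z\le1$, the claim is trivial. If $z>1$, the denominator in (11) is at most $2+k/z<4$, which proves the claim. Together with Lemma 7 this gives the constant $1/18$.

For the last statement, choose $\varepsilon\in[\frac12D\theta^{-1/4},D\theta^{-1/4}]$ with $B/\varepsilon\in\mathbb N$. Put $A=D-\varepsilon$ and $z=\sqrt{2\theta'}$. Then $\theta'=(1-o(1))\kappa\theta$, and the denominator in (11) is at most $2+o(1)$. □

### 4.3. Randomized strategies for the seller

**Theorem 5.** *We have $c_{\rm sup}\ge\beta$. For every integer $k$ with $1\le k\le D/\rho$,*

$$c_{\rm sup}\ge\frac k{16}\big\lfloor\log_4(\theta/k^2)\big\rfloor .$$

*In particular, $c_{\rm sup}=\Omega(\kappa(1+\ln\theta))$ whenever $\kappa\le2\theta^{1/3}$. These bounds hold even if each curve is published after clearing.*

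**Proof.** Mirror Lemma 8 with $A=0$ and $z=\theta+1-\beta$. By (1), the expected online profit is at most $\beta BR+\mathrm{cons}$. By (3), $\theta+1-\bar z=\beta^2$, so the expected offline profit is at least $(\beta^2-\nu)BR$. Hence $c_{\rm sup}\ge\beta$.

For the second bound, let $J=\lfloor\log_4(\theta/k^2)\rfloor$ and assume $J\ge1$. Every slot has supply $u=k\rho$, and the curves are independent. With probability $1-1/(2k)$, the market is flat at price 1. Otherwise the slot is *lucrative*: for a uniform $j\in\{1,\dots,J\}$, the market takes $A_j=2^{-j}u$ units at price $h_j=2^{j-J}\theta$, and any larger quantity at price 1. The product $V=A_jh_j$ does not depend on $j$, and $V\ge k^2Ju$.

The offline seller sells $A_j$ in each lucrative slot that directly follows $k$ non-lucrative slots. In all other slots it sells as much as it can. This is feasible, since $k$ such slots leave room for $u$ units. Its expected profit is at least $(T-k)V/(4k)$.

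Say that the online seller *withholds* if it offers at most $u/2$ at price 1. If it does not withhold, the price is 1. If it does, it sells at most $u/2$, so its level rises by at least $u/2$. The storage starts full and falls by at most $\rho$ per slot. Hence the seller withholds in at most $2T/k$ slots.

Fix the offers of a withholding slot. Let $(p_j,y_j)$ be the outcome in lucrative market $j$, and keep only the indices with $p_j>1$. These outcomes satisfy $p_j\le h_j$ and $y_j\le A_j$. They lie on one nondecreasing offer curve, so one of them, say with index $i$, is largest in both coordinates. Thus

$$p_jy_j\le\min\{h_i,h_j\}\min\{A_i,A_j\}=2^{-|i-j|}V .$$

These revenues sum to at most $3V$. The offers are independent of the current curve, so

$$\mathbb E[\text{profit}]\le uT+B+\frac{2T}k\cdot\frac1{2k}\cdot\frac{3V}J\le\frac{4VT}{k^2J}+B .$$

This gives $c_{\rm sup}\ge kJ/16$.

Finally, let $\kappa\le2\theta^{1/3}$. If $\kappa<2$ or $\theta<4096$, then $\kappa\le32$ and the bound $\beta$ suffices. Otherwise take $k=\lfloor D/\rho\rfloor\ge\kappa/3$, for which $\theta/k^2\ge\theta^{1/3}/4\ge4$. □

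Theorems 1–5 together give the price-making rows of Table 1.

## 5. Concluding remarks

Arbitrary price impact removes every nontrivial guarantee for deterministic bidding with storage, and two randomized bids per slot restore one. For lossless storage that can handle one slot's load, we determined the buyer's optimal ratio up to a constant factor for all parameters, and the seller's when $\kappa\le2\theta^{1/3}$.

Several cases remain open. The seller's bounds do not match for very slow storage, and our adaptive guarantee for the seller needs $B\ge2D\ln(9\kappa\theta)$. The sharp limits are proved only against oblivious adversaries. The lower bounds use steep curves, so markets with limited price impact may admit better ratios. We have not optimized the numerical constants or tested the strategies on market data.
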